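# Partial Trace Regression Generalizes Independently of the Output Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial trace regression predicts $q\times q$ matrices from $p\times p$ matrices with a completely positive map of Kraus rank $r$. Kadri et al. (2020) bounded its generalization error on $l$ examples by $\sqrt{pqr/l}$, up to two logarithmic factors. We show that the exact worst-case order is $\sqrt{p\min(p,r)/l}$, with no logarithm and no dependence on $q$. For the Frobenius square loss we prove a stronger, multiplicative bound, which is also independent of $q$ and needs no bound on individual entries. When the outputs have bounded Frobenius norm, we show that the minimax excess risk has order $p\min(p,r)/l$, for arbitrary inputs and a possibly misspecified model.

## 1. Introduction

**Partial trace regression model.** Kadri et al. (2020) proposed to learn matrix-to-matrix predictors of the form
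$$\Phi(X)=\sum_{j=1}^r A_jXA_j^\top,\qquad A_j\in\mathbb M_{q\times p}.\tag{1}$$
Their main result (Theorem 4 there) concerns losses
$$\ell(Y,Y')=\frac1{q^2}\sum_{s,t}\ell'(Y_{st},Y'_{st}),\qquad 0\le \ell'\le\gamma .\tag{2}$$
It states that, with probability $1-\delta$, the expected and empirical losses of every map $h$ of the form (1) satisfy
$$R(h)\le \hat R(h)+\gamma\sqrt{\frac{pqr\log(\frac{8epq}{r})\log(\frac{l}{pqr})}{l}}+\gamma\sqrt{\frac{\log(1/\delta)}{2l}}.\tag{3}$$
The proof bounds a pseudo-dimension by counting parameters, following Srebro (2004). Khavari & Rabusseau (2021) later sharpened such estimates for general tensor networks. Their bounds also scale with the number of parameters, which here is $pqr$.

**Beyond parameter counting.** Multi-output learnability can be reduced to that of single outputs (Raman et al., 2023). The general quantitative tools are vector contraction inequalities (Maurer, 2016; Foster & Rakhlin, 2019), and these pay for the number of outputs.

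For the square loss with one output, Forster & Warmuth (2002) obtain expected excess risk $O(p^2/l)$ against all linear functions of $X$, a rate that does not use the rank. Rakhlin et al. (2017) obtain $O((v/l)\log(el/v))$ for bounded classes of VC-type dimension $v$, and show that the logarithm is needed for some classes. Mourtada et al. (2021) reach this rate with high probability for unbounded classes. Applied entry by entry, these results depend on the sum of the squared ranges of the entries. For density matrices this sum has order $q^2$, although the Frobenius norm is at most one.

**Contributions.** Let $d=p\min(p,r)$. i) For losses (2), we replace the middle term of (3) by $O(\gamma\sqrt{d/l})$. This needs a mild condition on $\ell'$, and we show that (3) also needs some such condition. ii) For the Frobenius square loss, which is the loss Kadri et al. use for training, we prove a uniform multiplicative bound with remainder of order $d/l$, for every distribution. iii) We construct a predictor with excess risk $O((d+\log(1/\delta))/l)$, assuming only $\|Y\|_F\le1$. iv) We prove lower bounds that match i) and iii) for all $p,q,r$, and apply the results to block matrix completion.

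## 2. Sharp Bounds for Partial Trace Regression

We first reduce the model to scalar problems, then state the upper and lower bounds. Proofs are in the Supplementary Material.

### 2.1. Notations and Model

We write $\mathbb M_{n\times m}$ for the real $n\times m$ matrices, $\mathbb M_n=\mathbb M_{n\times n}$, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The class $\mathcal F$ consists of all maps (1), that is, the completely positive maps of Kraus rank at most $r$. Throughout,
$$d=p\min(p,r).$$
The examples $Z_i=(X_i,Y_i)$, $1\le i\le l$, are IID with law $P$ on $\mathbb M_p\times\mathbb M_q$. We write $Pf$ and $P_lf$ for the mean and the empirical mean of $f$, so that $R(h)=P\ell(Y,h(X))$ and $\hat R(h)=P_l\ell(Y,h(X))$. The letter $C$ denotes absolute constants. As usual, suprema and estimators are taken to be measurable.

The upper bounds use one structural property of the model. For $u,v\in\mathbb R^q$,
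$$u^\top\Phi(X)v=\Big\langle X,\sum_{j=1}^r(A_j^\top u)(A_j^\top v)^\top\Big\rangle=\langle X,B_1B_2^\top\rangle,\qquad B_1,B_2\in\mathbb M_{p\times\min(p,r)}.\tag{4}$$
For fixed $u,v$, these scalar functions therefore lie in a family that is quadratic in $2d$ parameters, whatever $q$ is.

### 2.2. Polynomial Classes

We need to control families such as (4) without bounding their values. For $x,y\in\mathbb C^n$, define the product chordal metric $\chi$ by
$$\chi(x,y)^2=\sum_{i=1}^n\frac{|x_i-y_i|^2}{(1+|x_i|^2)(1+|y_i|^2)}.$$

**Lemma 1.** *Let $F:\mathbb C^N\to\mathbb C^n$ have polynomial coordinates of degree at most $k$, where $k\ge1$. Let $\rho\ge\sqrt N$ and $0<\eta\le\rho$. If $x^1,\dots,x^M\in F(\mathbb C^N)$ satisfy $\chi(x^i,0)\le\rho$ and $\chi(x^i,x^j)\ge\eta$ for $i\neq j$, then*
$$\log M\le 2N\log\big(2^{12}ek\rho^2/\eta^2\big).$$

The Euclidean covering bounds of Zhang & Kileel (2023) for polynomial images contain a term of order $N\log n$. Lemma 1 has no such term, and its balls allow arbitrarily large coordinates. We combine it with the offset symmetrization of Liang et al. (2015).

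Call a random variable $T\ge0$ *standard* if $\mathbb Ee^T\le2$. Such a variable is at most $\log(2/\delta)$ with probability at least $1-\delta$. A convex combination of standard variables is standard, however they depend on each other. This lets us average over $u,v$ without a union bound.

**Lemma 2.** *Let $f_a(z)$ be, for each $z$, a real polynomial of degree at most $k$ in $a\in\mathbb R^N$. For each $z$, let $\phi(z,\cdot):\mathbb R\to\mathbb R$ be $L$-Lipschitz, vanish at $0$, and take a single value on $\{|x|\ge L\}$. Write $\phi(f)$ for $z\mapsto\phi(z,f(z))$. For every $\varepsilon\in(0,1]$ there is a standard variable $T$ such that, for all $a$,*
$$(P-P_l)\phi(f_a)\le\varepsilon P\min(1,f_a^2)+C_{k,L}\frac{N+T}{\varepsilon l},$$
*where $C_{k,L}$ depends only on $k$ and $L$.*

### 2.3. Generalization

**Uniform bounds.** Our main result is the following.

**Theorem 3.** *Let $P$ be arbitrary, $\gamma>0$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Each of the following inequalities holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal F$.*

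*(a) Let $\ell$ have the form (2), and let every set $\{y':\ell'(y,y')\le\tau\}$ be a union of at most $\kappa$ intervals. Then*
$$R(h)\le\hat R(h)+C\gamma\sqrt{\frac{d\log(2\kappa)}{l}}+\gamma\sqrt{\frac{\log(1/\delta)}{2l}}.$$

*(b) Let $\ell$ have the form (2) with $\ell'(y,y')=\min\{\gamma,(y-y')^2\}$. Then*
$$R(h)\le(1+\varepsilon)\hat R(h)+C\gamma\,\frac{d+\log(1/\delta)}{\varepsilon l}.$$

*(c) For the Frobenius square loss,*
$$\mathbb E\min\{\gamma,\|Y-h(X)\|_F^2\}\le\frac{1+\varepsilon}{l}\sum_{i=1}^l\|Y_i-h(X_i)\|_F^2+C\gamma\,\frac{d+\log(1/\delta)}{\varepsilon l}.$$

Every truncated convex loss satisfies (a) with $\kappa=1$. Compared with (3), part (a) saves both logarithms and a factor of order at least $\sqrt q$. It follows quickly from (4).

Part (c) does not follow entry by entry, because only the total loss is truncated. For the maps whose total loss is almost surely at most $\gamma$, optimizing $\varepsilon$ gives
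$$R(h)\le\hat R(h)+C\gamma\sqrt{(d+\log(1/\delta))/l}.\tag{5}$$
For example, if $X$ and $Y$ are density matrices, then (5) holds with $\gamma=2$ for all trace-preserving $h\in\mathcal F$. Writing the same loss in the form (2) would require $\gamma$ of order $q^2$.

**Remark 1.** A condition on $\ell'$ is needed, in (3) as well. Take $p=q=r=1$, $Y=0$, $X$ uniform on $[0,1]$, and $\ell'(y,y')=\gamma\sin^2(y-y')$. The maps $h_n(X)=\pi nX$, $n\ge1$, all have $R(h_n)=\gamma/2$. By Dirichlet's simultaneous approximation theorem, $\inf_n\hat R(h_n)=0$ for every sample.

**Remark 2.** The pseudo-dimension used by Kadri et al. is that of the functions $(X,s,t)\mapsto\Phi(X)_{st}$. It is at least $qd/6$ (Section E), so a better estimate of it cannot remove $q$.

**Excess risk.** Now let $R(h)=\mathbb E\|Y-h(X)\|_F^2$, and assume $\|Y\|_F\le b$ almost surely. Put
$$\Pi_\rho M=\frac{M}{\max(1,\|M\|_F/\rho)},\qquad Q_Y(M,M')=\Big\|Y-\frac{M+M'}2\Big\|_F^2+\frac18\|M-M'\|_F^2 .$$
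Let $(\hat\Phi_1,\hat\Phi_2)$ minimize, over $\mathcal F^2$ and to within $b^2/l$, the criterion
$$P_l\,Q_Y\big(\Pi_{1300b}\Phi_1(X),\,\Pi_{1300b}\Phi_2(X)\big).$$
Our predictor is $\hat h(X)=\Pi_b\big(\tfrac12(\hat\Phi_1+\hat\Phi_2)(X)\big)$. It rescales the output of a completely positive map of Kraus rank at most $2r$, so it preserves positive semidefiniteness. The criterion is a two-point form of Q-aggregation (Lecué & Rigollet, 2014). Segments and midpoints were used for nonconvex classes by Audibert (2007) and Mendelson (2015).

**Theorem 4.** *For every $P$ with $\|Y\|_F\le b$ almost surely and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat h)\le\inf_{\Phi\in\mathcal F}R(\Phi)+Cb^2\,\frac{d+\log(1/\delta)}{l}.$$

Nothing is assumed about $X$ or about the size of the competing maps. Since $\hat h$ does not depend on $\delta$, its expected excess risk is at most $Cb^2d/l$.

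**Optimality.** These rates cannot be improved.

**Theorem 5.** *Let $p,q,r,l\ge1$.*

*(a) For the loss of Theorem 3(b), there is a distribution with*
$$\mathbb E\sup_{h\in\mathcal F}\big(R(h)-\hat R(h)\big)\ge\frac{\gamma}{10}\min\big(1,\sqrt{d/l}\big).$$
*The same is true for the Frobenius square loss, with the supremum restricted to maps whose loss is almost surely at most $\gamma$.*

*(b) For every learning rule, there is a distribution with $\|Y\|_F\le b$ under which its expected excess risk is at least $\frac{b^2}{48}\min(1,d/l)$.*

*(c) For every learning rule and $\delta\le1/4$, there is such a distribution under which its excess risk is at least $\frac{b^2}{16}\min(1,\log(1/\delta)/l)$ with probability at least $\delta$.*

### 2.4. Application to PSD Matrix Completion

Consider a matrix $\mathbf M$ made of $p\times p$ blocks of size $q\times q$. It is positive semidefinite (PSD) of rank at most $r$ exactly when $\mathbf M_{ij}=\Phi(E_{ij})$ for some $\Phi\in\mathcal F$, where the $E_{ij}$ are the matrix units (Choi, 1975). Kadri et al. use this correspondence to predict missing blocks.

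Suppose that we observe possibly noisy blocks of Frobenius norm at most $b$, at positions drawn from any distribution. By Theorem 4, $O(p\min(p,r)/\alpha)$ blocks give expected excess error at most $\alpha b^2$ over the best PSD matrix of rank at most $r$, for any block size. The proof of Theorem 5(b) uses only matrix units as inputs, so this number is optimal for small $\alpha$. By comparison, (3) needs $l>pqr$, which exceeds the total number of blocks once $qr\ge p$.

## 3. Conclusion

For the losses considered here, the statistical dimension of partial trace regression is $p\min(p,r)$ rather than the parameter count $pqr$. It determines both the worst-case generalization gap and the minimax excess risk up to absolute constants. We have not optimized these constants, and we do not claim that the predictor of Theorem 4 can be computed efficiently.

## Supplementary Material

From here on, $\|\cdot\|$ is the Euclidean or Frobenius norm. Besides Bézout's theorem and the usual inequalities of Chernoff, Bernstein, McDiarmid and Khintchine, we use three known results.

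For an irreducible algebraic variety $V\subset\mathbb C^n$ of dimension $N$ and a set $I$ of $N$ coordinates, let $\lambda_I$ be the positive measure on the regular part of $V$ given by $\bigwedge_{i\in I}\frac{\sqrt{-1}}{2\pi}dz_i\wedge d\bar z_i$. Put $\lambda=\sum_{|I|=N}\lambda_I$.

**Theorem 6** (Wirtinger, Lelong; see Chirka, 1989, Chapter 3). *The measure $\pi^N\lambda$ is the $2N$-dimensional volume on $V$, and proper subvarieties are null. For every $s>0$,*
$$\lambda\{\|z\|<s\}\le\deg(V)\,s^{2N}/N!.$$
*If $0\in V$, then also $\lambda\{\|z\|<s\}\ge s^{2N}/N!$.*

**Theorem 7** (Warren's bound; see Goldberg & Jerrum, 1995). *If $m\ge N$, then $m$ real polynomials of degree at most $k$ in $N$ variables realize at most $(8ekm/N)^N$ sign vectors in $\{-,0,+\}^m$.*

**Theorem 8** (Dudley; see Vershynin, 2018, Theorems 8.1.6 and 8.3.23). *(a) Let $(G_x)_{x\in S}$ be a centered process on a metric space, with $\|G_x-G_y\|_{\psi_2}\le L\,\mathrm{dist}(x,y)$. Let $\mathcal N(\eta)$ be the covering numbers of $S$. With probability at least $1-2e^{-s}$,*
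$$\sup_{x,y}|G_x-G_y|\le CL\Big(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+\sqrt s\,\mathrm{diam}\,S\Big).$$
*(b) A class of sets of VC dimension at most $v$, where $v\ge1$, satisfies $\mathbb E\sup_A|P(A)-P_l(A)|\le C\sqrt{v/l}$.*

### A. Proof of Lemma 1

We compare volumes, using Lelong's bound to count separated points as in Gromov (2003). The random weights below are in the spirit of Clarkson & Shor (1989). The final step is the subsampling argument of Dudley (1978).

**Setup.** First assume $\eta\le\sqrt N$. Write $x^j=F(a^j)$, and replace $F$ by $a\mapsto(F(a),\beta a)$. For small $\beta>0$, the new points are within $3\rho/2$ of the origin, and they remain $\eta$-separated. The new image $V$ is a polynomial graph, hence an irreducible variety of dimension $N$. Affine equations on $V$ have degree at most $k$ in $a$, so $\deg V\le k^N$ by Bézout's theorem. Define
$$\nu=\sum_{|I|=N}\prod_{i\in I}(1+|z_i|^2)^{-2}\,\lambda_I .$$

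**Upper bound on volume.** By Theorem 6,
$$\int_Ve^{-\|z\|^2}d\lambda=\int_0^\infty e^{-s}\lambda\{\|z\|^2<s\}\,ds\le k^N .$$
The map $z\mapsto(\sqrt{t_i}z_i)_i$ preserves degree when all $t_i>0$. Applying the same bound to the image of $V$ gives
$$\sum_I\int_V\Big(\prod_{i\in I}t_i\Big)e^{-\sum_it_i|z_i|^2}\,d\lambda_I\le k^N.\tag{6}$$
By Fatou's lemma, (6) holds for all $t_i\ge0$.

Put $\theta=N/(8\rho^2)\le1/8$. Let the $t_i$ be independent, equal to $0$ with probability $1-\theta$ and exponential of mean one otherwise. Then
$$\mathbb E\,t_ie^{-t_i|z_i|^2}=\frac{\theta}{(1+|z_i|^2)^2},\qquad \mathbb E\,e^{-t_i|z_i|^2}=1-\frac{\theta|z_i|^2}{1+|z_i|^2}\ge\exp\Big(-\frac{2\theta|z_i|^2}{1+|z_i|^2}\Big).$$
Taking expectations in (6) yields $\theta^N\int_V e^{-2\theta\chi(z,0)^2}d\nu\le k^N$. Hence
$$\nu\{\chi(z,0)\le2\rho\}\le(8ek\rho^2/N)^N.\tag{7}$$

**Lower bound on volume.** Fix $x\in V$ and apply $z_i\mapsto(z_i-x_i)/(1+\bar x_iz_i)$ in each coordinate. These maps are rotations of the Riemann sphere, so they preserve $\chi$ and the forms $(1+|z_i|^2)^{-2}dz_i\wedge d\bar z_i$. Outside proper subvarieties, they identify $V$ with an irreducible variety of dimension $N$ through the origin, and they send $x$ to $0$.

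On the set $\{\|z\|<\eta/2\}$ we have $\chi(z,0)<\eta/2$. The arithmetic-geometric mean inequality also gives $\prod_{i\in I}(1+|z_i|^2)^{-2}\ge(5/4)^{-2N}$ there. By Theorem 6,
$$\nu\{\chi(z,x)<\eta/2\}\ge(5/4)^{-2N}\frac{(\eta^2/4)^N}{N!}\ge\Big(\frac{\eta^2}{8N}\Big)^N.$$
The $M$ open balls of radius $\eta/2$ about the $x^j$ are disjoint and lie in the set in (7). Therefore
$$M\le(64ek\rho^2/\eta^2)^N\qquad\text{if }\eta\le\sqrt N\le\rho.\tag{8}$$

**Large separation.** Now let $\eta>\sqrt N$. We may assume $u=\log M\ge N$. Put $\vartheta=32u/\eta^2$. We claim that, on some subset of the coordinates, all squared pairwise distances are at least $N$ and all squared distances to $0$ are at most $2\vartheta\rho^2$.

If $\vartheta\ge1$, keep every coordinate. Otherwise keep each independently with probability $\vartheta$. Each coordinate contributes at most one to $\chi^2$, so Chernoff's bounds apply. A given squared pairwise distance falls below $16u$ with probability at most $e^{-4u}$. A given squared distance to $0$ exceeds $2\vartheta\rho^2$ with probability at most $e^{-\vartheta\rho^2/3}\le e^{-10u}$. Since $M^2e^{-4u}+Me^{-10u}<1$, the claim follows.

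Apply (8) to the retained coordinates, with separation $\sqrt N$:
$$u\le N\log(2^{12}ek\rho^2/\eta^2)+N\log(u/N).$$
The last term is at most $u/2$, which proves the lemma. ∎

### B. Proof of Lemma 2

Let $w(x)=\min(1,x^2)$ and $\tilde\phi=\phi-\frac\varepsilon2w$. The function $\alpha\mapsto\tilde\phi(z,\tan\alpha)$ extends to a $\pi$-periodic function whose Lipschitz constant is bounded in terms of $L$. Since $\chi(\tan\alpha,\tan\beta)=|\sin(\alpha-\beta)|$, the function $\tilde\phi(z,\cdot)$ is Lipschitz for $\chi$, with a constant depending only on $L$.

The quantity to be bounded is
$$D=\sup_a\big[(P-P_l)\phi(f_a)-\varepsilon Pw(f_a)\big]=\sup_a\big[(P-P_l)\tilde\phi(f_a)-\tfrac\varepsilon2(P+P_l)w(f_a)\big].$$
Replace $P$ by the empirical measure of an independent sample, using Jensen's inequality. Then swap the paired examples according to independent uniform signs $\sigma_i$, which leaves the terms in $w$ unchanged. Splitting the supremum between the two samples and using convexity gives, for $\mu>0$,
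$$\mathbb Ee^{\mu lD}\le\mathbb Ee^{2\mu W},\qquad W=\sup_{x\in S}\Big[G_x-\frac\varepsilon2\sum_iw(x_i)\Big].$$
Here $G_x=\sum_i\sigma_i\tilde\phi(Z_i,x_i)$ and $S=\{(f_a(Z_i))_{i\le l}:a\in\mathbb R^N\}\cup\{0\}$.

Condition on the sample. The process $G$ has sub-Gaussian increments for $\chi$, and $G_0=0$. By Lemma 1 and Theorem 8(a), there is $C_1=C_1(k,L)\ge1$ such that, for each $\rho\ge\sqrt N$, with probability at least $1-2e^{-s}$,
$$\sup\{G_x:x\in S,\ \chi(x,0)\le\rho\}\le C_1\rho\sqrt{N+s}.\tag{9}$$
Fix $s\ge0$, and let $\rho_j=2^{j+4}C_1\sqrt{N+s}/\varepsilon$ for $j\ge0$. Apply (9) at radius $\rho_j$, with $s+j+2$ in place of $s$. Note that $N+s+j+2\le4^{j+1}(N+s)$. With probability at least $1-e^{-s}$, the supremum at radius $\rho_j$ is therefore at most $\varepsilon\rho_j^2/8$ for every $j$.

We have $\sum_iw(x_i)\ge\chi(x,0)^2$. On this event, the bracket defining $W$ is thus nonpositive whenever $\rho_{j-1}<\chi(x,0)\le\rho_j$ for some $j\ge1$. Hence
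$$W\le\varepsilon\rho_0^2/8=C_2(N+s)/\varepsilon,\qquad C_2=32C_1^2.$$
Integrating this tail bound with $\mu=\varepsilon/(4C_2)$ gives $\mathbb Ee^{\mu lD-N/2}\le2$. The variable $T=\frac12(\mu lD-N/2)_+$ then satisfies $\mathbb Ee^T\le\sqrt3$ and $D\le(N/2+2T)/(\mu l)$. ∎

### C. Proof of Theorem 3

**Part (a).** Fix $s,t,\tau$, and consider the sets
$$A_{h,s,t,\tau}=\{(X,Y):\ell'(Y_{st},h(X)_{st})>\tau\},\qquad h\in\mathcal F.$$
Membership of a point is decided by comparing $h(X)_{st}$ with at most $2\kappa$ interval endpoints. By (4), membership of $m$ points is decided by the signs of $2\kappa m$ polynomials of degree at most two in $2d$ variables. If $m\ge d$ points are shattered, Theorem 7 gives $2^m\le(16e\kappa m/d)^{2d}$. So the VC dimension is at most $Cd\log(2\kappa)$.

Now
$$\sup_h\big(R(h)-\hat R(h)\big)\le\frac1{q^2}\sum_{s,t}\int_0^\gamma\sup_h\,(P-P_l)(A_{h,s,t,\tau})\,d\tau .$$
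By Theorem 8(b), the left side has expectation at most $C\gamma\sqrt{d\log(2\kappa)/l}$. Changing one example changes it by at most $\gamma/l$. McDiarmid's inequality completes the proof.

**Part (b).** Since $\mathcal F$ is a cone, we may rescale so that $\gamma=1$. For each $(s,t)$, apply Lemma 2 to $Y_{st}-h(X)_{st}$, with $\phi(x)=\min(1,x^2)$ and parameter $\varepsilon/2$. Averaging over $(s,t)$ gives
$$(1-\varepsilon/2)R(h)\le\hat R(h)+C(d+T)/(\varepsilon l)$$
with $T$ standard. Finally, $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

**Random bilinear forms.** Let $\omega=(u,v)$ be uniform on $\{\pm1\}^q\times\{\pm1\}^q$, and write $M^\omega=u^\top Mv$. Then
$$\mathbb E_\omega(M^\omega)^2=\|M\|^2,\qquad\mathbb E_\omega(M^\omega)^4\le9\|M\|^4,\qquad\mathbb E_\omega(M^\omega)^{2j}\le C\|M\|^{2j}\quad(j=3,4).\tag{10}$$
Indeed, Khintchine's inequality gives $\mathbb E_u(M^\omega)^{2j}\le(2j-1)!!\,\|Mv\|^{2j}$. Applying it to each row of $M$ and using the triangle inequality in $L^j$ gives $\mathbb E_v\|Mv\|^{2j}\le(2j-1)!!\,\|M\|^{2j}$. We also use the elementary inequality
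$$\min(x,K)\ge x-x^2/(4K)\qquad(x\in\mathbb R,\ K>0).\tag{11}$$

**Part (c).** Rescale so that $\gamma=1$. Let $0<\alpha\le2^{-14}$, let $J$ be the largest integer with $4^J\alpha\le1/16$, and put $K=2^J$. Then $K\ge32$ and $K^{-2}\le64\alpha$. The function
$$\phi(y)=\min(\sqrt{|y|},1)-\min(\sqrt{|y|},1/2)$$
satisfies the hypotheses of Lemma 2 with $L=1$. For $x\ge0$, telescoping gives
$$\min(x,K)=\min(x,1)+\sum_{j=1}^J2^j\phi(x^2/4^j).$$

Write $\Delta=Y-h(X)$ and $\xi=\Delta^\omega$. For each $\omega$, apply Lemma 2 to $\min(\xi^2,1)$ with parameter $\alpha$, and to $\phi(\xi^4/4^j)$ with parameter $4^j\alpha$. By (4), the polynomials involved have degree at most eight in $2d$ variables. Sum these inequalities with weights $2^j$ and average over $\omega$. The remainders carry the summable weights $2^j/4^j$. So, for a standard $T$ and all $h$,
$$P\,\mathbb E_\omega\big[\min(\xi^2,K)-g(\xi^2)\big]\le P_l\|\Delta\|^2+C\frac{d+T}{\alpha l},\tag{12}$$
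where
$$g(x)=\alpha\min(x,1)+\alpha\sum_{j=1}^J8^j\min(1,x^4/16^j).$$
This function satisfies
$$g(x)\le\alpha(x+x^4)\qquad\text{and}\qquad g(x)\le\tfrac1{12}\min(x,K).$$
The second bound follows from $2^j\min(1,x^4/16^j)\le\min(x,K)$ and $\alpha\sum_{j=0}^J4^j\le1/12$.

We now bound the integrand on the left of (12) from below. If $\|\Delta\|\le2$, use $\min(x,K)\ge x-x^3/K^2$, the first bound on $g$, and (10). The integrand is then at least $(1-C_3\alpha)\|\Delta\|^2$ for an absolute constant $C_3$.

If $\|\Delta\|>2$, use the second bound on $g$ and replace $\xi$ by $2\xi/\|\Delta\|$, which is smaller in absolute value. By (10) and (11), the integrand is at least
$$\tfrac{11}{12}\big(4-144/(4K)\big)\ge1 .$$
In both cases it is at least $(1-C_3\alpha)\min(1,\|\Delta\|^2)$, provided $C_3\alpha\le1$. Choose $\alpha$ to be a small absolute multiple of $\varepsilon$ with $C_3\alpha\le\varepsilon/2$, and conclude as in part (b). ∎

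### D. Proof of Theorem 4

Rescale so that $b=1$. Fix $\Phi_*\in\mathcal F$ with $R(\Phi_*)\le\inf_{\mathcal F}R+1/l$. This risk is finite because $0\in\mathcal F$.

**The empirical inequality.** Define the following functions of $(X,Y)$:
$$M_j=\Pi_{1300}\hat\Phi_j(X),\qquad M_*=\Pi_{1300}\Phi_*(X),\qquad U=M_*-Y,\qquad S=\tfrac12(M_1+M_2)-M_*,$$
$$D=2Q_Y(M_1,M_2)-Q_Y(M_1,M_*)-Q_Y(M_*,M_2).$$
The definition of the estimator gives $P_lD\le2/l$. Expanding the squares gives
$$D=2\langle U,S\rangle+\|S\|^2+\tfrac18\big(\|M_1-M_*\|^2+\|M_2-M_*\|^2\big).\tag{13}$$
By convexity of the squared norm, it follows that
$$D\ge2\langle U,S\rangle+\tfrac54\|S\|^2\ge-\tfrac45\|U\|^2.\tag{14}$$
Put $\mathcal E=\|\hat h(X)-Y\|^2-\|\Phi_*(X)-Y\|^2$. We compare $P\mathcal E$ with $P_lD$ separately on the fixed set $A=\{\|\Phi_*(X)-Y\|\le8\}$ and on its complement.

**Outside $A$.** We have $\|\hat h(X)-Y\|\le2$ and $\|U\|\le\|\Phi_*(X)-Y\|$. Hence $\mathcal E\le-\frac{15}{16}\|U\|^2$ on $A^c$. The function $V=\|U\|^2\mathbf 1_{A^c}$ does not depend on the sample and is bounded by $1301^2$. By Bernstein's inequality, with probability at least $1-\delta/2$,
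$$P_lV\le\tfrac98PV+C\log(2/\delta)/l .$$
Since $\frac45\cdot\frac98<\frac{15}{16}$, this and (14) give
$$P(\mathcal E\mathbf 1_{A^c})\le P_l(D\mathbf 1_{A^c})+C\log(2/\delta)/l.\tag{15}$$

**A scalar surrogate on $A$.** On $A$ we have $M_*=\Phi_*(X)$, $\|M_*\|\le9$ and $\|U\|\le8$. Put $K=2\cdot10^5$ and
$$\Delta=\tfrac12(\hat\Phi_1+\hat\Phi_2)(X)-\Phi_*(X).$$
If both $\hat\Phi_j(X)$ have norm at most $1300$, then $S=\Delta$. Otherwise (13) gives $D\ge-64+1291^2/8>K$. So in either case
$$D\ge\min\big\{K,\ 2\langle U,\Delta\rangle+\tfrac54\|\Delta\|^2\big\}.\tag{16}$$

Next we represent $U$ by a bounded function of $\omega$. By (10) and Hölder's inequality, $\mathbb E_\omega|M^\omega|\ge\|M\|/3$ for every $M\in\mathbb M_q$. The functional $M^\omega\mapsto\langle U,M\rangle$ therefore has norm at most $24$ on a subspace of $L^1(\omega)$. By the Hahn–Banach theorem, there is a function $\psi_U$ with
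$$|\psi_U(\omega)|\le24,\qquad\mathbb E_\omega[\psi_U(\omega)M^\omega]=\langle U,M\rangle\quad\text{for all }M.$$
We take the solution of least $L^2$ norm, which is measurable in $U$.

On $A$, define
$$g_\omega(x)=2\psi_U(\omega)x+\tfrac54x^2,\qquad\phi_\omega(x)=\min\{K,g_\omega(x)\},$$
and set $\phi_\omega=0$ on $A^c$. By (16) and Jensen's inequality, $D\ge\mathbb E_\omega\phi_\omega(\Delta^\omega)$ on $A$.

Since $g_\omega(x)\ge x^2/4-576$, the function $\phi_\omega$ satisfies the hypotheses of Lemma 2 with an absolute $L$. By (4), as the pair of maps ranges over $\mathcal F^2$, the functions $\mathbf 1_A\Delta^\omega$ lie in a family that is quadratic in $4d$ parameters. Apply Lemma 2 with $\varepsilon=1/8$ and average over $\omega$. For a standard $T$,
$$P(H\mathbf 1_A)\le P_l(D\mathbf 1_A)+C\frac{d+T}{l},\qquad H=\mathbb E_\omega\Big[\phi_\omega(\Delta^\omega)-\tfrac18\min\big(1,(\Delta^\omega)^2\big)\Big].\tag{17}$$

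**The surrogate dominates the excess loss.** We show that $H\ge\mathcal E$ on $A$. If $\|\Delta\|\le50$, then (10) gives
$$\mathbb E_\omega g_\omega(\Delta^\omega)^2\le2\cdot48^2\|\Delta\|^2+\tfrac{225}{8}\|\Delta\|^4\le\tfrac K2\|\Delta\|^2 .$$
By (11),
$$H\ge2\langle U,\Delta\rangle+\big(\tfrac54-\tfrac18-\tfrac18\big)\|\Delta\|^2=\|U+\Delta\|^2-\|U\|^2\ge\mathcal E .$$
The last step holds because $\Pi_1$ does not increase the distance to $Y$.

If $\|\Delta\|>50$, put $\zeta=25\Delta^\omega/\|\Delta\|$, so that $\zeta^2\le(\Delta^\omega)^2/4$. Then $\phi_\omega(\Delta^\omega)\ge\min(K,\zeta^2)-576$. By (10) and (11),
$$H\ge625-\frac{9\cdot625^2}{4K}-576-\frac18>4\ge\mathcal E .$$

Finally, add (15) and (17). Use $P_lD\le2/l$ and the bound $T\le\log(4/\delta)$, which holds with probability at least $1-\delta/2$. This gives $R(\hat h)-R(\Phi_*)=P\mathcal E\le C(d+\log(1/\delta))/l$. ∎

### E. Proof of Theorem 5

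**Construction.** Fix $e\in\mathbb R^q$ and put $E=ee^\top$. We find $m\ge d/6$ matrix units $X^{(1)},\dots,X^{(m)}$ such that, for every $\theta\in[0,1]^m$, some $\Phi_\theta\in\mathcal F$ satisfies
$$\Phi_\theta(X^{(j)})=\theta_jE\qquad(1\le j\le m).$$
If $p=1$, take $m=1$ and the single Kraus operator $\sqrt{\theta_1}\,e$.

If $p\ge2$, let $k=\min(r,\lfloor p/2\rfloor)$ and $m=k(p-k)\ge d/6$. Arrange $\theta$ as a matrix $\Theta\in\mathbb M_{k\times(p-k)}$, and let $a_1^\top,\dots,a_k^\top$ be the rows of $[\,I_k\ \ \Theta\,]$. The Kraus operators $ea_1^\top,\dots,ea_k^\top$ give $\Phi_\theta(E_{i,k+j})=\Theta_{ij}E$ for $i\le k$ and $j\le p-k$, as required.

The diagonal entry $\Phi(X)_{ss}$ depends only on the $s$-th rows of the Kraus operators. Taking $e$ to be the all-ones vector and using a separate $\theta$ in each row shatters the $qm$ triples $(X^{(j)},s,s)$. This proves Remark 2.

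**Part (a).** For the entrywise loss, choose $e$ so that every entry of $E$ equals $\sqrt\gamma$. For the Frobenius loss, choose it so that $\|E\|=\sqrt\gamma$. Let $n=\min(m,l)$. Take $X$ uniform on $X^{(1)},\dots,X^{(n)}$ and, independently, $Y$ uniform on $\{0,E\}$. For $\theta\in\{0,1\}^m$, the map $\Phi_\theta$ has loss at most $\gamma$ and risk $\gamma/2$.

Let $S_j$ be the number of examples $(X^{(j)},E)$ minus the number of examples $(X^{(j)},0)$. Choosing each $\theta_j$ by majority vote gives
$$R(\Phi_\theta)-\hat R(\Phi_\theta)=\frac{\gamma}{2l}\sum_{j\le n}|S_j|.$$
We have $\mathbb ES_j^2=l/n$ and $\mathbb ES_j^4\le l/n+3(l/n)^2\le4(l/n)^2$. By Hölder's inequality, $\mathbb E|S_j|\ge\frac12\sqrt{l/n}$. The expected gap is therefore at least $\frac\gamma4\sqrt{n/l}\ge\frac\gamma{10}\min(1,\sqrt{d/l})$.

**Part (b).** Take $\|E\|=b$, and draw $\theta$ uniformly from $[0,1]^m$. Let $X$ be uniform on the $m$ inputs. Given $X=X^{(j)}$, let $Y=E$ with probability $\theta_j$ and $Y=0$ otherwise. The regression function is $\Phi_\theta$. Any predictor $h$ therefore has excess risk at least
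$$\frac{b^2}{m}\sum_j(\hat\theta_j-\theta_j)^2,\qquad\hat\theta_j=\langle h(X^{(j)}),E\rangle/b^2 .$$
Given that $X^{(j)}$ occurs $n_j$ times, the expected posterior variance of $\theta_j$ is $1/(6(n_j+2))$. By Jensen's inequality, the expected excess risk, averaged over $\theta$, is at least
$$\frac{b^2}{6(l/m+2)}\ge\frac{b^2}{48}\min(1,d/l).$$

**Part (c).** Keep $\|E\|=b$, and define $\beta$ by $(1-\beta)^l=2\delta$. Since $\delta\le1/4$, we have $\beta\ge\frac14\min(1,\log(1/\delta)/l)$. Let $X=X^{(1)}$ with probability $\beta$ and $X=0$ otherwise. Let $Y=\Phi_\theta(X)$, where $\theta_1\in\{0,1\}$.

Under either value of $\theta_1$, the sample consists only of zeros with probability $2\delta$. Any prediction at $X^{(1)}$ is at distance at least $b/2$ from $0$ or from $E$. So, for one of the two distributions, the excess risk is at least $\beta b^2/4$ with probability at least $\delta$. ∎
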